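# Dimension-Free Biconvex Reformulations on Boxes for Problems with Dini Continuous Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The (GOP) algorithm handles a smooth function $F(x)$ by writing it as $f(x,x)$ with $f$ biconvex. We determine, up to absolute constants, how large $f-F$ has to be on the box $[-1,1]^n$. Suppose that on the doubled box the Hessian of $F$ is bounded by one and has modulus of continuity $\omega$, both with respect to the maximum norm. Then the worst-case size is $1+\int_{1/\log n}^1\omega(t)\,dt/t$. It is bounded in $n$ exactly when $\omega$ satisfies Dini's condition, and it is of order $\log\log n$ when only the bound on the Hessian is imposed. A decomposition into a difference of convex functions can require size $n/\log^2 n$, even for a Lipschitz Hessian. The proof extends Grothendieck's inequality from quadratic forms to smooth functions of bounded random vectors with subexponential coordinates.

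**Keywords:** GOP algorithm, biconvex reformulation, d.c. decomposition, Grothendieck's inequality.

## 1. Introduction

A decomposition method is as general as the class of problems that can be brought into the form it requires. For the primal-relaxed dual method (GOP) of Floudas and Visweswaran [5] this form is biconvex: there are two blocks of variables, and the functions are convex in each block. Consider

$$\min_x F(x)\quad\text{subject to}\quad G_i(x)\le0,\ \ x\in X. \tag{GP}$$

We call $f$ a *reformulation* of $F$ on $X$ if it is biconvex on $X\times X$ and $f(x,x)=F(x)$. Reformulations $f,g_i$ of $F,G_i$ turn (GP) into

$$\min_{x,y} f(x,y)\quad\text{subject to}\quad g_i(x,y)\le0,\ \ x=y,\ \ x,y\in X. \tag{ROP}$$

The basic existence result is due to Liu and Floudas [10], who later proved that (GOP) converges on the resulting problem [11].

THEOREM 1 ([10]). *Let $X$ be compact and convex, let $F\in C^2(\mathbb R^n)$, and let $-2\alpha\le0$ bound the eigenvalues of $F''$ on $X$ from below. Then a reformulation of $F$ is*

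$$f(x,y)=F(x)+\alpha x^T(x-y). \tag{1}$$

Formula (1) is Euclidean, whereas the usual domain in global optimization is a box. From now on $X=[-1,1]^n$ with $n\ge3$. On $\mathbb R^n$ we write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. For a matrix, $\|M\|=\max_{\|z\|\le1}\|Mz\|_1$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

The *size* of a reformulation is the least $L$ such that $|f(x,y)-F(x)|\le L\|x-y\|$. The size of (1) is $\alpha n$. The algorithm pays for this factor: with (1) it can need $(n-1)!$ iterations at a fixed accuracy. The formula also has no limit as $n\to\infty$, which is the setting of control problems with pointwise bounds. We ask whether the factor $n$ is due to the formula or to biconvexity itself.

Let $\omega:(0,\infty)\to[0,2]$ be nondecreasing, with $\omega(t)/t$ nonincreasing. Let $\mathcal F(n,\omega)$ consist of the $C^2$ functions satisfying

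$$\|F''(x)\|\le1,\qquad \|F''(x)-F''(x')\|\le\omega(\|x-x'\|)\qquad(x\ne x'\text{ in }2X). \tag{2}$$

The second condition is empty for $\omega\equiv2$. We put $\omega_\gamma(t)=\min\{t^\gamma,2\}$ for $0<\gamma\le1$. By polarization, a polynomial bounded by one on $X$ lies in $\mathcal F(n,\omega_1)$ after division by a constant that depends only on its degree.

We will show that the worst-case size over $\mathcal F(n,\omega)$ is, up to absolute constants,

$$I(n,\omega)=1+\int_{1/\log n}^1\frac{\omega(t)}t\,dt$$

(Theorem 3). The reformulations obtained satisfy

$$F(x)\le f(x,y)\le F(x)+L\|x-y\|^p \tag{3}$$

with $p=1$. For $\omega_\gamma$ one can take $p=1+\gamma$ and $L=C/\gamma$, and this exponent is optimal (Theorem 4). Thus for Lipschitz Hessians the Euclidean penalty $|x-y|^2$ can be replaced by a term of order $\|x-y\|^2$. Adding and subtracting a convex function cannot achieve this (Theorem 5). As a consequence, for Hölder Hessians the number of (GOP) iterations at a fixed accuracy becomes $2^{O(n)}$ (Theorem 6). The last section treats $L_\infty$, simplices and balls of Banach spaces.

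The reformulations on the box are defined as envelopes, and we give no efficient way to evaluate them. Theorem 6 counts iterations only, and claims no advantage over other covering methods.

Which functions are diagonals in a fixed dimension is Tartar's trace problem, studied by Kurka and Pokorný [8]. We know of no earlier study of the dependence on $n$. The duality between biconvex functions and martingales is due to Burkholder [3] and to Aumann and Hart [1]. Kalton, Konyagin and Veselý [7] used martingales to decide which quadratic forms on a Banach space are differences of convex (d.c.) functions.

Martingale transforms are not uniformly bounded in the maximum norm, so an additional inequality is needed here. It is Theorem 2. Its qualitative predecessors are the theorems of Wells [14], Hájek [6] and Choi, Hájek and Lee [4] on the rigidity of smooth functions on $c_0$ and $C(K)$.

## 2. A Martingale Criterion

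This section reduces (3) to an estimate at a single scale. Let $K$ be a bounded convex subset of a normed space, and let $F$ be bounded on $K$.

A *bimartingale* in $K$ is a martingale $(x_t,y_t)_{0\le t\le T}$ on a finite probability space, with values in $K\times K$ and a nonrandom starting point, in which $x$ moves only at odd times and $y$ only at even times. Idle steps may be inserted, so the moves can be made in any order. We write $v_t=x_t-y_t$. If a reformulation satisfies the upper bound in (3), and $x_0=y_0$, then Jensen's inequality gives

$$F(x_0)-\mathbf EF(x_T)\le L\,\mathbf E\|v_T\|^p. \tag{4}$$

Let $\rho(\varepsilon)$ be the supremum of $F(x_0)-\mathbf EF(x_T)$ over the bimartingales in $K$ that satisfy $\|v_t\|\le\varepsilon$ at all times.

LEMMA 1. *There is a biconvex $f$ satisfying (3) on $K\times K$ in each of the following cases:*

*(a) $p=1$ and $L=4\sum_{k\in\mathbb Z}2^{-k}\rho(2^k)<\infty$;*

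*(b) $p=1+\gamma$ with $0<\gamma\le1$, $\rho(\varepsilon)\le A\varepsilon^p$ for all $\varepsilon$, and $L=CA/\gamma$.*

*Proof.* Fix $l\in\mathbb Z$. Take a bimartingale with any starting point and with jumps of norm at most $2^l$, and put $v^*=\max_t\|v_t\|$. For $k\ge l$ let $\tau_k$ be the first time at which $\|v_t\|>2^k$, or $T$ if there is none.

The part of the process up to $\tau_l$ is constant or has $\|v_t\|\le2^{l+1}$ throughout. The part between $\tau_k$ and $\tau_{k+1}$ is constant unless $\tau_k<\tau_{k+1}$. This event is determined at time $\tau_k$ and implies $v^*>2^k$. On it, the part has $\|v_t\|\le2^{k+2}$ throughout. Conditioning at the times $\tau_k$ gives

$$F(x_0)-\mathbf EF(x_T)\le\rho(2^{l+1})+\sum_{k\ge l}\rho(2^{k+2})\,\mathbf P(v^*>2^k).$$

In case (a), Doob's inequality $\mathbf P(v^*>2^k)\le2^{-k}\mathbf E\|v_T\|$ bounds the sum by $L\mathbf E\|v_T\|$. In case (b) the sum is at most $CA\,\mathbf E(v^*)^p$. By Doob's $L_p$ inequality this is at most $L\mathbf E\|v_T\|^p$, since $(p/(p-1))^p\le C/\gamma$.

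Let $f_l(x,y)$ be the infimum of $\mathbf E[F(x_T)+L\|v_T\|^p]$ over these bimartingales starting at $(x,y)$. Then

$$F(x)-\rho(2^{l+1})\le f_l(x,y)\le F(x)+L\|x-y\|^p.$$

One step can be followed by nearly optimal continuations. Hence $f_l$ is convex in each variable on segments of length at most $2^l$, and so it is biconvex. Since $\rho(2^{l+1})\to0$ as $l\to-\infty$, the function $f=\sup_lf_l$ satisfies (3). ∎

LEMMA 2. *If a bimartingale in $\mathbb R^n$ has $\|v_t\|\le\varepsilon$ at all times, then $\mathbf E\exp(|x_{T,s}-x_{0,s}|/2\varepsilon)\le4$ for every coordinate $s$.*

*Proof.* Let $\lambda=\pm1/(4\varepsilon)$, $w=\lambda(a-b)$ and $B(a,b)=e^{\lambda(a+b)}(1-w^2)$. The second derivatives of $B$ in $a$ and in $b$ are $-\lambda^2e^{\lambda(a+b)}(1\pm4w+w^2)$. So $B$ is concave in each variable on the strip $|w|\le1/4$.

Let $(a_t,b_t)$ be the $s$th coordinates of the bimartingale. Jensen's inequality gives $\mathbf E\exp\lambda(a_T+b_T-a_0-b_0)\le16/15$. This exponent differs from $2\lambda(a_T-a_0)$ by at most $1/2$. Hence $\mathbf Ee^{2\lambda(a_T-a_0)}<2$ for both signs of $\lambda$. ∎

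## 3. A Nonlinear Form of Grothendieck's Inequality

Lemma 2 controls each coordinate separately, and the largest coordinate may still be of order $\varepsilon\log n$. In this section we show that a smooth function hardly detects such rare coordinates.

We use Grothendieck's theorem in its factorization form (see [12]): for every real matrix $M$ there is a probability vector $\pi$ such that

$$w^TMz\le2\|M\|\Big(\sum_s\pi_sw_s^2\Big)^{1/2}\|z\|\qquad\text{for all }w,z.$$

The first lemma selects such weights in a stable way.

LEMMA 3. *There is a map $d$ from $n\times n$ matrices to $\mathbb R^n$ such that $d_s(M)=0$ whenever row $s$ of $M$ is zero, and*

$$\|M\|\le|d(M)|^2,\qquad |d(M)-d(M')|^2\le24\|M-M'\|.$$

*Proof.* For $\mu\in[0,\infty)^n$ put

$$\Psi_M(\mu)=\sum_s\mu_s+\max_{\|z\|\le1}\sum_s\frac{(Mz)_s^2}{\mu_s},$$

with $0/0=0$ and $a/0=\infty$ for $a>0$. This function is lower semicontinuous and coercive. Its minimum $\psi(M)$ is at most $4\|M\|$, as the choice $\mu=2\|M\|\pi$ shows.

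Let $\mu$ be a minimizer and let $\nu$ be arbitrary. With operations taken coordinatewise,

$$\psi(M)\le\Psi_M(\sqrt{\mu\nu})\le\tfrac12\psi(M)+\tfrac12\Psi_M(\nu)-\tfrac12|\sqrt\mu-\sqrt\nu|^2.$$

Therefore

$$|\sqrt\mu-\sqrt\nu|^2\le\Psi_M(\nu)-\psi(M). \tag{5}$$

In particular $\mu$ is unique, and we set $d(M)=\sqrt\mu$. It vanishes on zero rows. Comparison with multiples of $\mu$ shows that the two terms of $\Psi_M(\mu)$ are equal, so the Cauchy–Schwarz inequality gives $\|M\|\le\sum_s\mu_s$.

Now let $Q=M'-M$, and let $\nu$ be the minimizer for $Q$. The inequality $(a+b)^2/(\mu_s+\nu_s)\le a^2/\mu_s+b^2/\nu_s$ shows that $\psi$ is subadditive and that

$$\Psi_{M'}(\mu+\nu)\le\psi(M)+\psi(Q)\le\psi(M')+2\psi(Q).$$

By (5), $|d(M')-\sqrt{\mu+\nu}|^2\le2\psi(Q)$. Also $|\sqrt{\mu+\nu}-\sqrt\mu|^2\le\sum_s\nu_s\le\psi(Q)$. Hence $|d(M')-d(M)|^2\le6\psi(Q)\le24\|Q\|$. ∎

Let $\theta\in\mathbb R^N$ be a random vector such that the $e^{\theta_j}$ are independent exponential variables with mean one. Let $Z$ be independent of $\theta$, with independent coordinates of density $\kappa(t)=\cos^2(\pi t/2)$ on $[-1,1]$. For a function $\varphi$ on $\mathbb R^N$ we abbreviate

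$$\varphi=\varphi(\theta),\qquad\tilde\varphi=\varphi(\theta+Z),\qquad\Delta\varphi=\tilde\varphi-\varphi.$$

Part (b) below is the mechanism that prevents expanders from embedding in $\ell_1$ [9]. Part (c) is a version for matrices.

LEMMA 4. *For bounded continuous functions on $\mathbb R^N$, with constants independent of $N$ and $n$:*

*(a) $\operatorname{Var}\varphi\le C\,\mathbf E(\Delta\varphi)^2$;*

*(b) $\mathbf E|\varphi|\le C\,\mathbf E|\Delta\varphi|$ if zero is a median of $\varphi$;*

*(c) $\mathbf E\|M\|\le C\,\mathbf E\|\Delta M\|$ if $M$ is matrix valued and each row vanishes with probability at least $1/2$.*

*Proof.* Each $\theta_j$ has the log-concave density $\exp(t-e^t)$. Every log-concave law on the line satisfies a Poincaré inequality [2], and products retain its constant. Thus $\operatorname{Var}\bar\varphi\le C\mathbf E|\nabla\bar\varphi|^2$ for $\bar\varphi(\theta)=\mathbf E_Z\varphi(\theta+Z)$.

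The variables $(\kappa'/\kappa)(Z_j)$ are centered and orthogonal, with variance $\pi^2$, and

$$\partial_j\bar\varphi=-\mathbf E_Z[\Delta\varphi\cdot(\kappa'/\kappa)(Z_j)].$$

Bessel's inequality gives $|\nabla\bar\varphi|^2\le\pi^2\mathbf E_Z(\Delta\varphi)^2$. Since $\mathbf E(\varphi-\bar\varphi)^2\le\mathbf E(\Delta\varphi)^2$, part (a) follows.

If $\varphi$ vanishes with probability at least $1/2$, then $\mathbf E\varphi^2\le2\operatorname{Var}\varphi\le C\mathbf E(\Delta\varphi)^2$. For (b), apply this to $\sqrt{\varphi_+}$ and $\sqrt{\varphi_-}$ and use $(\sqrt a-\sqrt b)^2\le|a-b|$. For (c), apply it to each $d_s(M)$, sum over $s$, and use Lemma 3. ∎

LEMMA 5. *Let $F\in\mathcal F(n,\omega)$, and let $Y:\mathbb R^N\to2X$ be $\delta$-Lipschitz for the maximum norms. Then*

$$|\mathbf EF(Y)-F(\mathbf EY)|\le C\delta(\delta+\omega(\delta)).$$

*Proof.* Put $m=\mathbf EY$ and $\xi=Y-m$, so that $\|\xi\|\le4$ and $\|\Delta\xi\|\le\delta$. By Lemma 4(a) there is an absolute constant $W$ with $\mathbf P(|\xi_s|>W\delta)\le1/2$ for all $s$. Let $D$ be the diagonal matrix with entries $(|\xi_s|-W\delta)_+$. These entries lie in $[0,4]$, have increments at most $\delta$, and each vanishes with probability at least $1/2$.

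Fix $t\in[0,1]$. Put $M=F''(m+t\xi)$ and $g=F'(m+t\xi)-b$, where the constant vector $b$ makes zero a median of every $g_s$. By (2),

$$\|\Delta g\|_1\le\delta,\qquad\|\Delta M\|\le\omega(\delta),\qquad\|\Delta g-tM\Delta\xi\|_1\le\delta\omega(\delta).$$

We use Lemma 4 three times. First, part (b), summed over the coordinates, gives $\mathbf E\|g\|_1\le C\delta$. Hence also $\mathbf E\|\tilde g\|_1\le C\delta$.

Second, $\Delta(DM)=(\Delta D)\tilde M+D\Delta M$ has norm at most $\delta+4\omega(\delta)$. Part (c) gives

$$\mathbf E\|DM\|\le C(\delta+\omega(\delta)).$$

Third, $\Delta(Dg)=(\Delta D)\tilde g+D\Delta g$. Part (b) gives

$$\mathbf E\|Dg\|_1\le C\big(\delta\,\mathbf E\|\tilde g\|_1+\delta\,\mathbf E\|DM\|+4\delta\omega(\delta)\big)\le C\delta(\delta+\omega(\delta)).$$

Since $\mathbf E\xi=0$, we obtain

$$\Big|\frac d{dt}\mathbf EF(m+t\xi)\Big|=|\mathbf Eg^T\xi|\le W\delta\,\mathbf E\|g\|_1+\mathbf E\|Dg\|_1\le C\delta(\delta+\omega(\delta)).$$

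Integration over $t$ finishes the proof. ∎

THEOREM 2. *Let $F\in\mathcal F(n,\omega)$. Let $u$ be a random vector with finitely many values, all in $\frac32X$, such that $\mathbf E\exp(|u_s-\mathbf Eu_s|/\varepsilon)\le4$ for every $s$. Then, whatever the dependence between the coordinates,*

$$|\mathbf EF(u)-F(\mathbf Eu)|\le C\varepsilon(\varepsilon+\omega(\varepsilon)).$$

For $F(x)=\frac12x^TMx$ the left side is $\frac12|\sum M_{st}\operatorname{Cov}(u_s,u_t)|$, and the bound $C\varepsilon^2$ is the one given by Grothendieck's inequality.

*Proof.* We represent $u$ as a conditional expectation of a Lipschitz function of $\theta$, using the classical method of sampling by competing exponential clocks. The left side is at most $9/2$, so we may assume $\varepsilon\le1/22$.

Let $u$ take the values $u^1,\dots,u^N$ with positive probabilities $p_j$, where $N\ge2$. Put $a=\mathbf Eu$ and $w^j=u^j-a$. Define

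$$T_j=e^{\theta_j}/p_j,\qquad h_j=\log\big(T_j/\min_lT_l\big),\qquad\chi_i=\min\{1,\min_{j\ne i}h_j\}.$$

The functions $h_j$ and $\chi_i$ are nonnegative and 2-Lipschitz in $\theta$. Moreover $\chi_i=0$ unless $T_i$ is the unique minimum.

The $T_j$ are independent exponential variables with rates $p_j$. Let $A_i$ be the event that $T_i$ is the smallest, so $\mathbf P(A_i)=p_i$. By lack of memory, the law of $\theta$ given $A_i$ is the law of $\Gamma_i(\theta)$, where

$$\Gamma_i(\theta)_i=\theta_i+\log p_i,\qquad\Gamma_i(\theta)_j=\log(p_je^{\theta_i}+e^{\theta_j})\quad(j\ne i).$$

The map $\Gamma_i$ is 1-Lipschitz. This description gives, for $j\ne i$,

$$\mathbf P(h_j<r\mid A_i)\le\mathbf P(e^{\theta_j}<p_je^re^{\theta_i})\le p_je^r. \tag{6}$$

It also gives

$$q_i:=\mathbf E[\chi_i\mid A_i]\ge\mathbf P\big(e^{\theta_j}\ge(e-1)p_je^{\theta_i}\text{ for all }j\ne i\big)=\frac1{1+(e-1)(1-p_i)}\ge\frac1e.$$

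Define $Y^0$ by

$$Y^0_s=a_s+\max_j(w^j_s-\varepsilon h_j)_+-\max_j(-w^j_s-\varepsilon h_j)_+.$$

This map is $4\varepsilon$-Lipschitz. Its $s$th coordinate lies between $\min_ju^j_s$ and $\max_ju^j_s$, so $Y^0\in\frac32X$. On $A_i$ we have $h_i=0$, and therefore

$$|Y^0_s-u^i_s|\le\max_{j\ne i}(|w^j_s|-\varepsilon h_j)_+.$$

By (6), the conditional probability that the right side exceeds $r>0$ is at most $\sum_jp_je^{(|w^j_s|-r)/\varepsilon}\le4e^{-r/\varepsilon}$. Hence $b^i=u^i-\mathbf E[Y^0\mid A_i]$ satisfies $\|b^i\|\le4\varepsilon$. Put

$$Y=Y^0+\sum_i\chi_ib^i/q_i.$$

At each point at most one term of the sum is nonzero, and $\|b^i/q_i\|\le11\varepsilon$. So $Y$ is $48\varepsilon$-Lipschitz and takes values in $2X$. By construction $\mathbf E[Y\mid A_i]=u^i$, and thus $\mathbf EY=a$.

Apply Lemma 5 to $Y$ and to each $Y\circ\Gamma_i$, using $\omega(48\varepsilon)\le48\omega(\varepsilon)$. Both $|\mathbf EF(Y)-F(a)|$ and $|\mathbf E[F(Y)\mid A_i]-F(u^i)|$ are at most $C\varepsilon(\varepsilon+\omega(\varepsilon))$. Averaging over $i$ with the weights $p_i$ proves the theorem. ∎

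## 4. Optimal Reformulations on the Box

Since (GOP) uses derivatives, we first record that smoothness can be added at no cost. The gluing device is Richberg's [13].

LEMMA 6. *Let $F\in\mathcal F(n,\omega)$ and $1\le p<2$. If a biconvex $f_0$ satisfies (3) on $\frac32X\times\frac32X$, then a biconvex $C^2$ function satisfies (3) on $\frac54X\times\frac54X$ with $L+1$ in place of $L$.*

*Proof.* Write $v=x-y$. Choose $r>0$ such that $|v|^2\le\|v\|^p$ for $\|v\|\le2r$, and put $\eta=r^p/8$. The function $f_1=F(x)+\frac12|v|^2$ is biconvex by (2).

Being bounded and biconvex, $f_0$ is continuous in the interior. Mollify $f_0+\|v\|^p$ and subtract $2\eta$. This gives a smooth biconvex $f_2$ on the smaller domain with

$$F(x)+\|v\|^p-3\eta\le f_2\le F(x)+(L+1)\|v\|^p-\eta.$$

In particular $f_2\ge f_1+\eta$ for $r\le\|v\|\le2r$.

Let $m(a,b)$ be a smooth convex function, nondecreasing in both arguments, that equals $\max\{a,b\}$ for $|a-b|\ge\eta$. Then $a\le m(a,b)\le\max\{a,b+\eta\}$. Put $f=m(f_1,f_2)$ for $\|v\|<2r$ and $f=f_2$ for $\|v\|>r$. The two definitions agree on the overlap, so $f$ is $C^2$ and biconvex. The bounds above give (3). ∎

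For $K=\frac32X$ and $F\in\mathcal F(n,\omega)$ we have

$$\rho(\varepsilon)\le C\min\{\varepsilon(\varepsilon+\omega(\varepsilon)),\ \varepsilon^2\log^2n,\ 1\}. \tag{7}$$

The first bound combines Lemma 2 with Theorem 2. The other two follow from $F(x_0)-\mathbf EF(x_T)\le\frac12\mathbf E\|x_T-x_0\|^2$, since Lemma 2 gives $\mathbf P(\|x_T-x_0\|>r)\le4ne^{-r/2\varepsilon}$.

Our examples are built from

$$\Lambda_R(z)=\frac1R\log\Big(\frac1m\sum_{j=1}^me^{Rz_j}\Big),\qquad z\in\mathbb R^m.$$

This function vanishes at zero. It is at least the mean of the $z_j$, and at least $\max_jz_j-(\log m)/R$. Its $j$th derivative is $R^{j-1}$ times a joint cumulant of the directions. For $j\le3$ it therefore has norm at most $CR^{j-1}$ with respect to the maximum norm.

THEOREM 3. *Every $F\in\mathcal F(n,\omega)$ has a $C^2$ reformulation on $\frac54X$ satisfying (3) with $p=1$ and $L=C\,I(n,\omega)$. There is an $F\in\mathcal F(n,\omega)$ all of whose reformulations on $X$, smooth or not, have size at least $c\,I(n,\omega)$.*

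*Proof.* By (7),

$$\sum_k2^{-k}\rho(2^k)\le C+C\int_{1/\log^2n}^1\frac{\omega(t)}t\,dt\le C\,I(n,\omega),$$

where the last step uses the monotonicity of $\omega$. Lemmas 1 and 6 give the first assertion.

For the second, note that $F=-x_1^2/2$ needs size at least $1/2$: apply (4) to the single step from $(0,0)$ to $(\pm e_1,0)$. It is therefore enough to find, for large $n$, a function that needs size $cI(n,\omega)-C$.

*The function.* Let $J_*$ be the largest power of two with $2\cdot2^{4^{J_*}}\le n$. We may assume $J_*\ge128$. The index $J$ will range over the powers of two from $128$ to $J_*$. For $128<k\le2J_*$ choose disjoint blocks $x^{(k)}$ of $2^{2^k}$ coordinates, and put

$$S_k(x)=\Lambda_{2^{k+2}}(x^{(k)},-x^{(k)}),\qquad\Phi_J(x)=\Lambda_{4^J}\big((2^{-k}S_k(x))_{J<k\le2J}\big).$$

These functions are nonnegative and vanish at zero, and $S_k(x)\ge\|x^{(k)}\|-\frac14$. For $J<k\le2J$ the first three derivatives of $2^{-k}S_k$ have norms at most $C2^{-J}$, $C$ and $C4^J$. The chain rule gives $\|\Phi_J''\|\le C$ and $\|\Phi_J'''\|\le C4^J$.

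Put $a_J=\omega(16^{-J})-\omega(16^{-2J})$ for $J<J_*$ and $a_{J_*}=\omega(16^{-J_*})$. Let

$$F=-c_0\sum_Ja_J\Phi_J.$$

Since $\sum a_J\le2$, we have $\|F''\|\le Cc_0$. Over a distance $t$ the Hessian changes by at most $Cc_0\sum_Ja_J\min\{1,4^Jt\}$. The terms of this sum with $16^{-J}\le t$ add up to at most $\omega(t)$. Each remaining term is at most $\omega(16^{-J})4^Jt\le4^{-J}\omega(t)$. Thus $F\in\mathcal F(n,\omega)$ for a small absolute constant $c_0$.

*The bimartingale.* Index block $k$ by the sign sequences $\sigma$ of length $2^k$, and suppose that $x$ and $y$ vanish on this block. A *run of order $k$* uses independent random signs $r_1,\dots,r_{2^k}$. At step $t$ it adds $2^{-k}\sigma_tr_t$ to every coordinate $\sigma$ with $\sigma_j=r_j$ for all $j<t$. The addition is made to $x$ for odd $t$ and to $y$ for even $t$.

Each coordinate thus rises alternately in $x$ and in $y$ until its first mismatch, at which it falls once and then stays fixed. During the run all entries in the block lie in $[-\frac12,\frac12]$, and $\|x^{(k)}-y^{(k)}\|\le2^{1-k}$. At the end, the coordinate $\sigma=r$ of $x$ equals $\frac12$, so $S_k(x)\ge\frac14$.

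Start from $(0,0)$ and perform the runs of orders $2J_*,2J_*-1,\dots,129$. After each run toss a fair coin. On heads, move $y$ to $x$ and stop. On tails, move $y$ to $2y-x$, which doubles $v=x-y$. By induction, $\|v\|\le2^{1-k}$ at the end of run $k$. In particular the process stays in $X\times X$.

Put $\eta=4^{-J_*}$. The process stops right after run $k$ with probability $\eta2^{k-1}$. It sees only tails with probability $\eta2^{128}$, and then $\|v_T\|\le2^{-127}$. Hence $\mathbf E\|v_T\|\le2\eta$, whereas

$$\mathbf E\Phi_J(x_T)\ge\sum_{J<k\le2J}\eta2^{k-1}\big(2^{-k-2}-4^{-J}\log J\big)\ge\eta\Big(\frac J8-\log J\Big)\ge\frac{\eta J}{16}.$$

By (4), every reformulation of $F$ has size at least $(c_0/32)\sum_JJa_J$. Summation by parts gives

$$\sum_JJa_J\ge\frac12\sum_JJ\,\omega(16^{-J})\ge c\int_{16^{-2J_*}}^{16^{-128}}\frac{\omega(t)}t\,dt.$$

The maximality of $J_*$ implies $\log n\le16^{2J_*}$. So the last integral is at least $I(n,\omega)-C$. ∎

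THEOREM 4. *Let $0<\gamma\le1$. Every $F\in\mathcal F(n,\omega_\gamma)$ has a reformulation on $\frac54X$ with*

$$F(x)\le f(x,y)\le F(x)+\frac C\gamma\|x-y\|^{1+\gamma}.$$

*It can be taken of class $C^2$ if $\gamma<1$. No larger exponent is possible with a constant independent of $n$.*

*Proof.* By (7), $\rho(\varepsilon)\le C\varepsilon^{1+\gamma}$. Lemma 1(b) applies, and so does Lemma 6 when $\gamma<1$.

For the last assertion let $k$ be large, $n=2^{2^k}$ and $\varepsilon=2^{-k}$. Put $F=-c\varepsilon^{1+\gamma}S_k$. For small $c$ its Hessian has norm at most one and changes over a distance $t$ by at most $\varepsilon^\gamma\min\{1,t/\varepsilon\}\le\omega_\gamma(t)$. Inequality (4), applied to one run of order $k$, gives $c\varepsilon^{1+\gamma}/4\le L(2\varepsilon)^p$. Letting $k\to\infty$ forces $p\le1+\gamma$. ∎

The next result shows that the d.c. transformation behind (1) cannot be repaired by a better choice of the convex term.

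THEOREM 5. *There is an $F\in\mathcal F(n,\omega_1)$ such that, whenever $q$ and $F+q$ are convex on $X$, the oscillation of $q$ on $X$ is at least $cn/\log^2n$. In particular, every reformulation $F(x)+x^TQ(x-y)$ with $Q$ positive semidefinite has at least this size.*

*Proof.* Let $R=8\log(2n)$. Fix a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[\frac14,\infty)$. Then $b(x)=\chi(\Lambda_R(x,-x))$ is supported in $\frac38X$, and its first three derivatives have norms at most $CR^2$.

Put $F(x)=a\sum_zb(x-z)$, where $z$ runs over the points of $\{0,\pm1\}^n$ with an even number of nonzero entries. The supports are disjoint, so $F\in\mathcal F(n,\omega_1)$ for $a=c/\log^2n$.

Consider the martingale $z_k=(r_1,\dots,r_k,0,\dots,0)$ with independent random signs $r_j$. We have $F(z_k)=a$ for even $k$ and $F(z_k)=0$ for odd $k$. The convexity of $q$ makes $\mathbf Eq(z_k)$ nondecreasing. The convexity of $F+q$ makes it increase by at least $a$ after each even $k$. Hence $\mathbf Eq(z_n)-q(0)\ge an/2$. For the last assertion take $q(x)=x^TQx$ and $y=0$. ∎

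## 5. Convergence of (GOP) for the New Reformulation

We now return to the algorithm as it is stated in [11]. Let the feasible set $V$ of (GP) be nonempty, and let the constraints be $C^2$ and reformulated by (1). At an iterate $y^i\in V$ we use the multipliers of [11, Lemma 1], namely $-\nabla_xf(y^i,y^i)$ for the equation $x=y$ and zero for the inequalities. The cut is then

$$c_i(y)=F(y^i)+F'(y^i)^T(y-y^i)+\min_{x\in X}\big[\nabla_xf(y^i,y)-\nabla_xf(y^i,y^i)\big]^T(x-y^i).$$

The relaxed dual problem computes the lower bound $\nu_j^-=\min_{y\in V}\max_{i\le j}c_i(y)$ and a minimizer $y^{j+1}$. The algorithm stops when $F(y^j)-\nu_j^-\le\varepsilon$.

THEOREM 6. *Let $0<\gamma<1$, $F\in\mathcal F(n,\omega_\gamma)$ and $0<\varepsilon\le1$. With the $C^2$ reformulation of Theorem 4, (GOP) stops after at most $(C/\gamma\varepsilon)^{n/\gamma}$ iterations. With (1) and any admissible $\alpha$, it needs at least $(n-1)!\,(8\varepsilon)^{1-n}$ iterations for $F=-x_1^2/2$ and $V=X$.*

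*Proof.* Let $x,y\in X$, $r=\|x-y\|>0$ and $\|h\|=r/8$. By convexity and Theorem 4,

$$\nabla_xf(x,y)^Th\le f(x+h,y)-f(x,y)\le F'(x)^Th+\frac C\gamma r^{1+\gamma}.$$

Thus $\|\nabla_xf(x,y)-F'(x)\|_1\le Cr^\gamma/\gamma$, and by continuity this holds for $r=0$ as well. It follows that

$$c_i(y)\ge F(y)-\frac C\gamma\|y-y^i\|^\gamma.$$

For $i<j$ we have $\nu_j^-\ge\nu_{j-1}^-\ge c_i(y^j)$. If the algorithm does not stop at $y^j$, this point is therefore farther than $r_0=(\gamma\varepsilon/C)^{1/\gamma}$ from all earlier iterates. The box contains at most $(1+2/r_0)^n$ points with these mutual distances, which proves the upper bound.

In the example, $\alpha\ge\frac12$ and the optimal value is $-\frac12$. Let $y_1=1$ and $|y_s|\le\frac12$ for $s\ge2$, and put $w=y-y^i$. Then $w_1\ge0$ and

$$c_i(y)=-\tfrac12+\tfrac12w_1^2-\alpha\sum_s\big(|w_s|-w_sy_s+w_s^2\big)\le-\tfrac12-\tfrac14\sum_{s\ge2}|w_s|.$$

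At termination $\nu_j^-\ge-\frac12-\varepsilon$. So the $\ell_1$ balls of radius $4\varepsilon$ around the projected iterates cover $[-\frac12,\frac12]^{n-1}$. Each of them has volume $(8\varepsilon)^{n-1}/(n-1)!$. ∎

## 6. Other Convex Sets

We conclude with three other domains. In each, the size is measured in the norm of the space. A Banach space is *UMD* if changes of sign of martingale differences act boundedly in $L_2$. By Burkholder's theorem [3], this holds whenever there is a symmetric biconvex $\zeta$ with $\zeta(0,0)>0$ and $\zeta(x,y)\le\|x+y\|$ for $\max\{\|x\|,\|y\|\}\ge1$. Part (c) below is a direct consequence of that theory. Parts (a) and (b) lie outside it, since neither $L_\infty$ nor $\ell_1$ is UMD.

THEOREM 7. *(a) Let $F$ be a $C^2$ function satisfying (2) on the ball of radius two in $L_\infty(0,1)$. If $\int_0^1\omega(t)\,dt/t<\infty$, then $F$ has a reformulation on the unit ball of size at most $C(1+\int_0^1\omega(t)\,dt/t)$.*

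*(b) Let $F$ be $C^2$ on $\Sigma=\{x\ge0:\sum_sx_s\le1\}\subset\ell_1^n$, with all first and second partial derivatives bounded by one in absolute value. With $0/0=0$, the function*

$$f(x,y)=F\Big(\Big(\frac{2x_sy_s}{x_s+y_s}\Big)_{s\le n}\Big)+\sum_s\frac{(x_s-y_s)^2}{x_s+y_s}$$

*is a reformulation on $\Sigma$ of size at most $2$.*

*(c) Let $\mathcal B$ be a Banach space whose squared norm has a Lipschitz derivative. Every function with a Lipschitz derivative on the unit ball has a reformulation of finite size there if and only if $\mathcal B$ is UMD.*

*Proof.* (a) A bimartingale has finitely many values. Conditional expectation with respect to a suitable finite partition of $(0,1)$ moves each of them arbitrarily little. It is a linear contraction onto an isometric copy of some $\ell_\infty^n$. Hence the first and third bounds in (7) remain valid, and Lemma 1(a) applies.

(b) Put $m_s=2x_sy_s/(x_s+y_s)$. Then $m\in\Sigma$ and $f=F(m)+\sum_s(x_s+y_s-2m_s)$. Fix $y$. The coordinates with $y_s=0$ enter $f$ linearly and can be ignored. For the others, differentiation in $x_s$ gives

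$$m_s'=\frac{2y_s^2}{(x_s+y_s)^2},\qquad m_s''=-\frac{4y_s^2}{(x_s+y_s)^3},\qquad\sum_s\frac{(m_s')^2}{|m_s''|}\le\sum_sy_s\le1.$$

The second derivative of $f(\cdot,y)$ in a direction $h$ is therefore at least

$$\sum_s|m_s''|h_s^2-\Big(\sum_sm_s'|h_s|\Big)^2,$$

which is nonnegative by the Cauchy–Schwarz inequality. By symmetry $f$ is biconvex. Since $m_s$ lies between $x_s$ and $y_s$, we have $|f(x,y)-F(x)|\le2\|x-y\|_1$.

(c) For a bimartingale, $x_T-x_0$ is the sum of the odd-numbered increments of $v$. In a UMD space this gives $\mathbf E\|x_T-x_0\|^2\le\beta\,\mathbf E\|v_T-v_0\|^2$ for a constant $\beta$. Hence $\rho(\varepsilon)=O(\varepsilon^2)$, and Lemma 1(b) applies.

Conversely, let $f$ be a reformulation of $-\|x\|^2$ of size $L$, and put $L'=L+2$. Then

$$f(x,y)\le L'\|x-y\|-\max\{\|x\|,\|y\|\}^2.$$

Define $U(x,y)=\max\{f(x,y)+\frac12,\ L'\|x-y\|\}$ when $x$ and $y$ lie in the unit ball, and $U(x,y)=L'\|x-y\|$ elsewhere. The two expressions agree when $\frac12\le\max\{\|x\|,\|y\|\}^2\le1$, so $U$ is biconvex. The function

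$$\zeta(x,y)=\max\{U(x,-y),\,U(y,-x)\}/L'$$

satisfies Burkholder's conditions. ∎
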